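# Efficient Sample Sizes for Quadrature over Scrambled Unions of Nets

Claude

*Autonomous unpublished manuscript*

**Abstract:** The first $n$ points of a scrambled sequence form a union of nets, and Yue (1999) found that enlarging such a union can increase the variance of the sample mean. Call $n$ *efficient* if no smaller sample size gives a smaller variance. This paper counts the efficient sizes up to $N$, for $(0,s)$-sequences in base $b$ and for digital $(t,s)$-sequences in base 2. First, for every square integrable integrand that is not integrated exactly, the efficient sizes have density zero, and an explicit ratio of net variances gives their number up to a factor $O((\log N)^2)$. Second, if the variance along powers of the base has exact order $n^{-\gamma}$ with $1<\gamma<2$, their number has exact order $N^{2-\gamma}$ when the nets are scrambled simultaneously, but only $\log N$ when they are scrambled independently. In this case the sizes that are efficient up to a factor $1+\epsilon$ are also counted. Under simultaneous scrambling the count has order $N^{1-1/s}$ for the indicator of a ball in dimension $s\ge2$, and $\log N$ for a smooth nonconstant integrand.

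**Key words and phrases:** Integration, quasi-Monte Carlo, records, Takagi function.

## 1. Introduction

Let $f$ be square integrable on $[0,1)^s$, with integral $I$ and variance $\sigma^2$. We study the variance $V(n)$ of the estimate $\hat I_n=n^{-1}\sum_{i=0}^{n-1}f(\boldsymbol x_i)$. For independent uniform points $V(n)=\sigma^2/n$, so each sample size improves on all its predecessors. By scrambling the digits of a $(t,s)$-sequence in base $b$, Owen (1995, 1997a,b, 1998) obtained $V(n)=o(n^{-1})$ along $n=\lambda b^m$, $1\le\lambda<b$. For smooth $f$ he obtained $O(n^{-3}(\log n)^{s-1})$ along the same sizes.

Other sample sizes correspond to unions of nets. Yue (1999) derived the variance of such a union for $t=0$, with the nets scrambled either simultaneously or independently. He computed the ratio $V(n_0)/V(n)$, $n_0<n$, for a multilinear integrand and found that it is often less than one.

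Later work has concerned orders of magnitude. Yue and Mao (1999) and Hickernell and Yue (2000) gave bounds for arbitrary $n$. Gerber (2015) proved that $V(n)=o(n^{-1})$ along all integers, and that $V(n)=O(n^{-2})$ for smooth $f$. In his experiments with the indicator of a half-space, powers of 2 showed no advantage. Owen (2016), following Sobol' and Hickernell, Kritzer, Kuo and Nuyens (2012), considered classes whose optimal error rate is $n^{-\alpha}$ with $\alpha>1$. He showed that the sizes at which an extensible equal-weight rule attains that rate must grow geometrically. This constraint says nothing about variances that decay more slowly than $n^{-2}$. Matiukha, Ding and Hickernell (2026) give bounds for lattice sequences of arbitrary length.

These results do not say how many sample sizes are worth stopping at for a given integrand. For $\epsilon\ge0$, call $n$ *$\epsilon$-efficient* if

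$$V(n)\le(1+\epsilon)V(k)\quad\text{for all }1\le k\le n,$$

and *efficient* if this holds with $\epsilon=0$. At a size that is not efficient, one gains accuracy by discarding the last function values. Let $R_\epsilon(N)$ be the number of $\epsilon$-efficient $n\le N$ under simultaneous scrambling, and $\tilde R_\epsilon(N)$ the number under independent scrambling. We know of no earlier study of these numbers.

Throughout, the sequence is a $(0,s)$-sequence in base $b$ or a digital $(t,s)$-sequence in base 2. This covers the sequences of Faure and Sobol'. Section 2 collects facts about covariances and gain coefficients. Section 3 rearranges Yue's variance formula to compare nearby sample sizes. Section 4 contains the main results. It shows that $R_0(N)=o(N)$ unless $f$ is integrated exactly, bounds $R_0(N)$ on both sides for every such $f$, and finds the following exact orders, uniformly in $0\le\epsilon\le1$.

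| Exact order of $V(n)$ along $n=b^m$ | $R_\epsilon(N)$ | $\tilde R_\epsilon(N)$ |
|---|---|---|
| $n^{-\gamma}$, $1<\gamma<2$ | $N^{2-\gamma}+\epsilon^{(\gamma-1)/(2-\gamma)}N$ | $\log N+\epsilon^{1/(2-\gamma)}N$ |
| $n^{-\gamma}$, $\gamma>2$ | $\log N$ | $\log N$ |

Indicators of balls in dimension $s\ge2$ belong to the first row, with $\gamma=1+1/s$. Section 5 identifies the efficient sizes in two examples, and Section 6 discusses the results.

## 2. Preliminaries

We write $X\lesssim Y$ if $X\le cY$ for a constant $c$, and $X\asymp Y$ if also $Y\lesssim X$. Constants may depend on $f$ and on the sequence, but not on sample sizes, levels or $\epsilon$.

### 2.1. Sequences and their scrambling

An *elementary interval* in base $b$ is a set $\prod_{r=1}^s[l_rb^{-k_r},(l_r+1)b^{-k_r})$ with integers $k_r\ge0$ and $0\le l_r<b^{k_r}$. A *block of level $m$* is an index set $\{lb^m,\dots,(l+1)b^m-1\}$. A sequence $\{\boldsymbol a_i\}_{i\ge0}$ is a $(t,s)$-sequence if each block of level $m\ge t$ puts exactly $b^t$ points in every elementary interval of volume $b^{t-m}$. It is *digital in base 2* if the binary digits of $\boldsymbol a_i$ are linear functions, modulo 2, of the binary digits of $i$.

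**Assumption 1.** The sequence is a $(0,s)$-sequence in base $b\ge2$, or a digital $(t,s)$-sequence in base $b=2$.

This assumption is in force in all statements below. Except where independent scrambling is named, the $\boldsymbol x_i$ come from applying a single nested uniform scramble (Owen (1995)) to the whole sequence.

Let $\emptyset\ne u\subseteq\{1,\dots,s\}$, let $\boldsymbol\kappa=(k_r)_{r\in u}$ be a vector of nonnegative integers, and put $|\boldsymbol\kappa|=\sum k_r$. Consider the products $\prod_{r\in u}\psi_r(x^r)$ in which $\psi_r$ is supported on one elementary interval of length $b^{-k_r}$, is constant on its $b$ equal parts, and has integral zero. Let $\nu_{u,\boldsymbol\kappa}$ be the projection of $f$ on their span, and let $\sigma^2_{u,\boldsymbol\kappa}=\int\nu_{u,\boldsymbol\kappa}^2$. Then $f=I+\sum\nu_{u,\boldsymbol\kappa}$ is an orthogonal decomposition, and $\alpha_u=\sum_{\boldsymbol\kappa}\nu_{u,\boldsymbol\kappa}$ is the ANOVA term for $u$. Owen (1997a) proves that

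$$\mathrm{Cov}(f(\boldsymbol x_i),f(\boldsymbol x_j))=\sum_{u,\boldsymbol\kappa}\rho_{u,\boldsymbol\kappa}(i,j)\,\sigma^2_{u,\boldsymbol\kappa},\qquad \rho_{u,\boldsymbol\kappa}(i,j)=\prod_{r\in u}\frac{bN_r-W_r}{b-1}. \tag{2.1}$$

Here $W_r$ and $N_r$ indicate that $a_i^r$ and $a_j^r$ share their first $k_r$ and $k_r+1$ digits, respectively.

For $t=0$ the next lemma is a case of Yue's (1999) covariance formula. In the digital case it rests on the symmetry used by Pan and Owen (2023).

**Lemma 1.** *Let $\hat I_J$ be the average of $f$ over a block $J$ of level $m$. Then $\mathrm{Cov}(f(\boldsymbol x_i),\hat I_J)=V(b^m)$ for $i\in J$. If $i\notin J$ lies in the same block of level $m+1$ as $J$, this covariance is a number $C_m$ that does not depend on $i$ or $J$.*

**Proof.** Let $t=0$. Expanding the product in (2.1) expresses $\sum_{j\in J}\rho_{u,\boldsymbol\kappa}(i,j)$ through the numbers of points of $J$ in elementary intervals containing $\boldsymbol a_i$. For an interval of volume $b^{-k}$, that number is $b^{m-k}$ if $k\le m$. If $k>m$, it is 1 for $i\in J$ and 0 in the other case.

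In the digital case, $\rho_{u,\boldsymbol\kappa}(i,j)$ depends only on the digitwise sum $i\oplus j$. As $j$ runs through $J$, this sum runs through $[0,2^m)$ or $[2^m,2^{m+1})$, respectively.

So neither covariance depends on $i$ or $J$. Averaging the first over $i\in J$ identifies it as $V(b^m)$. ∎

**Proposition 1.** *Every size $n=\lambda b^m$ with $1\le\lambda<b$ is efficient.*

**Proof.** By Lemma 1, $\mathrm{Cov}(f(\boldsymbol x_i),\hat I_n)$ is the same for all $i<n$, so it equals $V(n)$. Hence $V(k)-V(n)=\mathrm{Var}(\hat I_k-\hat I_n)\ge0$ for $k\le n$. ∎

Yue (1999, Section 5) observed this behaviour numerically.

### 2.2. Gain coefficients

Put

$$Q(n)=n^2V(n),\qquad q_m=Q(b^m),\qquad g_m=b^mV(b^m),\qquad \delta_m=g_m-g_{m+1},$$

with $Q(0)=0$. By Lemma 1, $g_m=\sum\Gamma_{u,\boldsymbol\kappa}(m)\sigma^2_{u,\boldsymbol\kappa}$, where $\Gamma_{u,\boldsymbol\kappa}(m)=\sum_{j<b^m}\rho_{u,\boldsymbol\kappa}(0,j)\ge0$ are Owen's gain coefficients. Write $\boldsymbol 1$ for a vector of ones.

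**Lemma 2.** *There is a constant $K=K(b,s,t)$ for which the following hold.*

(i) *$\Gamma_{u,\boldsymbol\kappa}(m)=0$ if $m\ge|\boldsymbol\kappa|+|u|+t$.*

(ii) *$\sum_{k\ge m}|\Gamma_{u,\boldsymbol\kappa}(k)-\Gamma_{u,\boldsymbol\kappa}(k+1)|\le K\,\Gamma_{u,\boldsymbol\kappa}(m)$. In particular, all gains are at most $K$.*

(iii) *If $|\boldsymbol\kappa^0|\ge m$ and $\boldsymbol\kappa^{l+1}\ge\boldsymbol\kappa^l+\boldsymbol 1$ for $0\le l<t$, then $\Gamma_{u,\boldsymbol\kappa^l}(m)\ge1$ for some $0\le l\le t$.*

**Proof.** Part (i) holds because $\nu_{u,\boldsymbol\kappa}$ is constant on elementary intervals of volume $b^{-|\boldsymbol\kappa|-|u|}$. The last claim in (ii) follows from the first, since $\Gamma_{u,\boldsymbol\kappa}(0)=1$.

Let $t=0$. The counts in Lemma 1 show that the gain depends only on $|u|$ and $m-|\boldsymbol\kappa|$, and equals 1 for $m\le|\boldsymbol\kappa|$. This gives (iii). The gains take finitely many values, and each changes at most $s$ times as $m$ grows. By Proposition 1, a gain that vanishes stays zero. This gives (ii).

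In the digital case, let $G(\boldsymbol\kappa,m)$ be the group of $j<2^m$ for which the first $k_r$ digits of $a_j^r$ vanish for all $r\in u$. The function $\rho_{u,\boldsymbol\kappa}(0,\cdot)$ is zero off this group and is a character on it. So the gain is $|G(\boldsymbol\kappa,m)|$ if the character is trivial, and zero otherwise; this is Theorem 2 of Pan and Owen (2023).

As $m$ grows, the gain is therefore nondecreasing until it drops to zero permanently. By (i) it is at most $|G(\boldsymbol\kappa,|\boldsymbol\kappa|+|u|+t)|=2^{|u|+t}$, and (ii) follows. For (iii), note that $|G(\boldsymbol\kappa^0,m)|\le2^t$. A zero gain at $\boldsymbol\kappa$ makes $G(\boldsymbol\kappa+\boldsymbol 1,m)$ a proper subgroup of $G(\boldsymbol\kappa,m)$, and this cannot happen $t+1$ times along the chain. ∎

It follows that

$$g_m\to0,\qquad \sum_{k\ge m}|\delta_k|\le Kg_m,\qquad g_k\le Kg_m\quad(k\ge m). \tag{2.2}$$

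We fix the least integer $L$ with $b^L\ge2K$. Then $V(b^{m+L})\le V(b^m)/2$.

## 3. Variance as a Function of the Sample Size

Lemma 1 gives $bV(b^{k+1})=V(b^k)+(b-1)C_k$, that is, $\delta_k=-(b-1)b^kC_k$. Also $\sigma^2=g_0=\sum_k\delta_k$.

Write $n=\sum n_kb^k$ in base $b$. The indices below $n$ split into $n_k$ blocks of level $k$ for each $k$. Each of these lies in the same block of level $k+1$ as the index $n$. Therefore

$$Q(n+1)-Q(n)=\sigma^2+2\sum_kn_kb^kC_k=\sum_k\delta_k\Big(1-\frac{2n_k}{b-1}\Big).$$

Summing, and writing $l_k$ for the digits of $l$, we get

$$Q(n)=\sum_{k\ge0}\delta_k\Lambda_k(n),\qquad \Lambda_k(n)=\sum_{0\le l<n}\Big(1-\frac{2l_k}{b-1}\Big). \tag{3.1}$$

This is Yue's formula for a union of several nets, with its terms grouped by covariance. For $b=2$ it is a discrete series of Takagi type; see Hata and Yamaguti (1984).

The function $\Lambda_k$ has period $b^{k+1}$ and is linear between consecutive multiples of $b^k$. On $[0,b^{k+1}]$ it is concave and symmetric, with slopes falling from 1 to $-1$. If $\|n\|_k$ is the distance from $n$ to the nearest multiple of $b^{k+1}$, then

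$$\min\{\|n\|_k,b^k\}\le\Lambda_k(n)\le\|n\|_k. \tag{3.2}$$

Hence $0\le\Lambda_{k-1}\le\Lambda_k$, where $\Lambda_{-1}=0$.

Say that $n$ has *order $i$* if it is divisible by $b^i$ but not by $b^{i+1}$. In that case $\Lambda_{i-1}(n)=0$ and $\Lambda_i(n)\ge b^i$. Summing (3.1) by parts and keeping only the term $g_i[\Lambda_i(n)-\Lambda_{i-1}(n)]$ gives

$$Q(n)\ge q_i\quad\text{if $n$ has order $i$}. \tag{3.3}$$

A *segment of level $j$* is a set of sample sizes $(A,A+B]$, where $B=b^j$ and $A$ is a multiple of $B$. Put $\Theta_j(z)=\sum_{k<j}\delta_k\Lambda_k(z)$.

**Lemma 3.** *For such $A$ and $B$, let $n=A+z$ with $0\le z\le B$, and let $\xi=z/B$. Then*

$$Q(n)=(1-\xi)Q(A)+\xi Q(A+B)+\Theta_j(z), \tag{3.4}$$

$$\Theta_j(z)=\sum_{k<j}(g_k-g_j)[\Lambda_k(z)-\Lambda_{k-1}(z)]. \tag{3.5}$$

*If $A>0$, then also*

$$\Theta_j(z)\le(1-\xi)A^2[V(n)-V(A)]+\xi(A+B)^2[V(n)-V(A+B)], \tag{3.6}$$

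$$\big|V(n)-V(A)-n^{-2}\Theta_j(z)\big|\le3Kq_jA^{-2}. \tag{3.7}$$

**Proof.** In (3.1) the terms with $k\ge j$ are linear on $[A,A+B]$. The others have period $B$ and vanish at both ends. This gives (3.4), and summation by parts gives (3.5). Inequality (3.6) follows from (3.4) and $n^2\le(1-\xi)A^2+\xi(A+B)^2$.

By (2.2), $|Q(A+B)-Q(A)|\le B\sum_{k\ge j}|\delta_k|\le Kq_j$. Summing over the preceding segments gives $Q(A)\le Kq_jA/B$. Thus

$$0\le V(A)-n^{-2}Q(A)\le2BA^{-3}Q(A)\le2Kq_jA^{-2}.$$

With (3.4), these bounds give (3.7). ∎

## 4. The Number of Efficient Sample Sizes

In this section we assume that $V(b^m)>0$ for all $m$. Otherwise some net of the sequence integrates $f$ exactly.

Let $M(n)=\min_{1\le k\le n}V(k)$. Proposition 1 gives $M(b^m)=V(b^m)$. The *drop* of a segment $(A,A+B]$ with $A>0$ is $D=M(A)-M(A+B)$. Both bounds below compare the drop of a segment with the number of efficient sizes in it.

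### 4.1. Square integrable integrands

**Lemma 4.** *Let $i\le m$. Every segment of level $i$ with $A\ge b^m$ has drop at most $(3K+1)q_ib^{-2m}$. At least $q_m/[(6K+2)q_i]$ segments of level $i$ in $(b^m,b^{m+L}]$ contain an efficient size.*

**Proof.** By (3.5), $\Theta_i(z)\ge-g_i\Lambda_{i-1}(z)\ge-q_i$. So (3.7) gives $V(n)\ge M(A)-(3K+1)q_ib^{-2m}$ on the segment. The drops in $(b^m,b^{m+L}]$ add up to $V(b^m)-V(b^{m+L})\ge q_mb^{-2m}/2$. Every segment with a positive drop contains an efficient size. ∎

For the upper bound, let $\ell_i$ be the least $\ell\ge1$ with $g_{i+\ell}\le g_i/2$. Put $\ell_{i,m}=\min\{\ell_i,m+1-i\}$.

**Lemma 5.** *Let $i\le m$ and $q_i\ge4b^2\ell_i\epsilon q_m$. Then $(b^m,b^{m+1})$ contains at most $4b^3\ell_{i,m}\,q_m/q_i$ $\epsilon$-efficient sizes of order $i$.*

**Proof.** If $i+\ell_i>m$, then $g_m>g_i/2$. The number of all multiples of $b^i$ in the interval is then at most $b^{m+1-i}\le2bq_m/q_i$.

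Now let $i+\ell_i\le m$. The running minimum of $g_i,g_{i+1},\dots$ falls by at least $g_i/2$ in $\ell_i$ steps. So there is a level $j$ with $i<j\le m$ and

$$\theta:=\min_{i\le k<j}g_k-g_j\ge\frac{g_i}{2\ell_i}.$$

Divide $(b^m,b^{m+1}]$ into segments of level $j$. Suppose that $n=A+z$ is $\epsilon$-efficient, has order $i$, and lies in a segment with drop $D$. Then $z$ and $B-z$ are positive multiples of $b^i$, and $\Lambda_k(z)=0$ for $k<i$. By (3.5) and (3.2),

$$\Theta_j(z)\ge\theta\Lambda_{j-1}(z)\ge\theta\min\{z,B-z,B/b\}\ge\theta\max\{b^i,\ \xi(B-z)/b\}. \tag{4.1}$$

On the other hand, $V(n)\le M(A)+\epsilon V(b^m)$, while $V(A)\ge M(A)$ and $V(A+B)\ge M(A)-D$. So (3.6) gives

$$\Theta_j(z)\le b^2\epsilon q_m+b^{2m+2}\xi D.$$

By hypothesis and (4.1), the first term on the right is at most $\theta b^i/2\le\Theta_j(z)/2$. Absorbing it and using (4.1) again, we obtain

$$B-z\le2b^{2m+3}D/\theta.$$

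Thus the segment contains at most $2b^{2m+3}D/(\theta b^i)$ such sizes. The drops add up to at most $q_mb^{-2m}$, and $\theta b^i\ge q_i/(2\ell_i)$. ∎

Define

$$\Phi(N)=\max\{q_m/q_i:\ 0\le i\le m,\ b^m\le N\}.$$

**Theorem 1.** *Suppose that $f\in\mathcal L^2[0,1)^s$ and $V(b^m)>0$ for all $m$. Then $R_0(N)=o(N)$. Moreover, for $N\ge2$,*

$$\Phi(N)\lesssim R_0(N)\lesssim\Phi(N)(\log N)^2,$$

*with constants that depend only on $b$, $s$ and $t$.*

**Proof.** For fixed $i$, Lemma 5 bounds the number of efficient $n\le N$ of order $i$ by $O(1+\sum_{b^m\le N}q_m)$. This is $o(N)$, because $q_m=o(b^m)$. At most $Nb^{-i}$ sizes have order $i$ or more. Hence $R_0(N)=o(N)$.

For the lower bound, let $(i,m)$ attain $\Phi(N)$. Proposition 1 gives $q_{k+1}\le b^2q_k$. If $m-i<L$, then $\Phi(N)\le b^{2L}$, while $R_0(N)\ge1$. Otherwise Lemma 4, with $m-L$ in place of $m$, gives $R_0(N)\gtrsim q_{m-L}/q_i\ge b^{-2L}\Phi(N)$.

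For the upper bound, put $i_0=0$ and $i_{a+1}=i_a+\ell_{i_a}$. If $i_a\le i<i_{a+1}$, then $g_i>g_{i_a}/2\ge2g_{i_{a+2}}$. Consequently $i+\ell_i\le i_{a+2}$ and $q_i>b^{i-i_a}q_{i_a}/2$. For $b^m\le N$ it follows that

$$\sum_{i\le m}\ell_{i,m}\frac{q_m}{q_i}\le4\Phi(N)\sum_{a:\,i_a\le m}\big(\min\{i_{a+2},m+1\}-i_a\big)\le8(m+1)\Phi(N).$$

Apply Lemma 5 with $\epsilon=0$, add the powers of $b$, and sum over $m$. ∎

**Remark 1.** Neither bound can be improved in general. Theorem 2 attains the lower one, and the second example in Section 5 attains the upper one.

### 4.2. Simultaneous scrambling at a given rate

**Theorem 2.** *Suppose that $V(b^m)\asymp b^{-\gamma m}$ with $1<\gamma<2$, and put $h=2-\gamma$. Then, uniformly in $N\ge2$ and $0\le\epsilon\le1$,*

$$R_\epsilon(N)\asymp N^h+\epsilon^{(1-h)/h}N.$$

**Proof.** Here $q_m\asymp b^{hm}$ and $g_m\asymp b^{-(1-h)m}$, so the $\ell_i$ are bounded by a constant $\ell$. Call a level $i$ *low* if $g_i\le g_k$ for all $k\le i$. A minimizer of $g_k$ over $k\le k'$ is low and lies within a bounded distance of $k'$. Thus the low levels have bounded gaps.

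*Upper bound.* At a low level $i$, (3.5) gives $\Theta_i\ge0$. By (3.6), the minimum of $V$ over $[A,A+b^i]$ is then attained at an endpoint, for every positive multiple $A$ of $b^i$. If the segment contains an $\epsilon$-efficient size $n$, that endpoint has variance at most $V(n)\le(1+\epsilon)M(A)$. So the endpoint is $\epsilon$-efficient too.

Fix $m$. Let $i\le m$ be a low level such that $q_k\ge4b^2\ell\epsilon q_m$ for all $k\ge i$. By Lemma 5, the number of $\epsilon$-efficient multiples of $b^i$ in $[b^m,b^{m+1}]$ is $\lesssim\sum_{k=i}^mq_m/q_k$. Therefore

$$\#\{\text{segments of level $i$ in $(b^m,b^{m+1}]$ containing an $\epsilon$-efficient size}\}\lesssim b^{h(m-i)}. \tag{4.2}$$

So $(b^m,b^{m+1}]$ contains $O(b^{hm}b^{(1-h)i})$ $\epsilon$-efficient sizes. This last bound is trivially true if $i>m$. The first low level that meets the condition on the $q_k$ has $b^i\lesssim1+\epsilon^{1/h}b^m$. For this level the bound is $O(b^{hm}+\epsilon^{(1-h)/h}b^m)$. Now sum over $m$.

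*Lower bound.* We may suppose that $N\ge b^L$. Let $m$ be the largest integer with $b^{m+L}\le N$. Lemma 4 with $i=0$ gives $R_\epsilon(N)\gtrsim N^h$.

Next, $|\Theta_i|\le\sum_{k<i}|\delta_k|b^{k+1}\lesssim q_i$. By (3.7), the oscillation of $V$ on a segment of level $i$ in $(b^m,b^{m+L}]$ is $O(q_ib^{-2m})$. On this range $M(n)\ge V(b^{m+L})\gtrsim q_mb^{-2m}$. So there is a constant $c\in(0,1]$ such that the oscillation is at most $\epsilon M(n)$ whenever

$$b^i\le c\,\epsilon^{1/h}b^m. \tag{4.3}$$

If the segment contains an efficient size, then throughout it $M(n)$ is at least the minimum of $V$ over the segment. Under (4.3) all its $b^i$ sizes are therefore $\epsilon$-efficient. With the largest $i\ge0$ satisfying (4.3), Lemma 4 gives

$$R_\epsilon(N)\gtrsim b^iq_m/q_i\asymp\epsilon^{(1-h)/h}N.$$

If there is no such $i$, then $\epsilon^{(1-h)/h}N\lesssim N^h$. ∎

The proof also describes where the efficient sizes lie.

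**Corollary 1.** *Under the conditions of Theorem 2, let*

$$F_m=\{nb^{-m}:\ b^m\le n\le b^{m+L},\ n\text{ efficient}\}.$$

*Every subsequential limit $F$ of these sets in the Hausdorff metric has positive and finite Hausdorff measure in dimension $2-\gamma$.*

**Proof.** By (4.2) with $\epsilon=0$, the set $F_m$ is covered by $O(b^{hk})$ intervals of length $b^{-k}$ for every $k\le m$. The same then holds for $F$ and every $k$, so the measure is finite.

Place mass $[M(n-1)-M(n)]/V(b^m)$ at $nb^{-m}$, for $b^m<n\le b^{m+L}$. This measure is carried by $F_m$ and has total mass in $[1/2,1]$. By Lemma 4 it gives mass $O(b^{-hk})$ to each interval of length $b^{-k}$, $k\le m$. A weak limit along the subsequence is a nonzero measure on $F$ with the same bound for all $k$. The mass distribution principle gives positivity. ∎

**Remark 2.** There is a parallel with fractional Brownian motion of index $h$, whose record set has dimension $h$ (Benigni, Cosco, Shapira and Wiese (2018)). The positivity argument above is the standard one for records of a Hölder function. The matching upper bound comes from Lemma 5.

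### 4.3. Independent scrambling and faster rates

The first $n=\sum n_kb^k$ points form a union of pieces of sizes $n_kb^k$. If these pieces are scrambled independently, Lemma 1 shows that the variance is

$$\tilde V(n)=n^{-2}\tilde Q(n),\qquad \tilde Q(n)=\sum_kQ(n_kb^k).$$

The count $\tilde R_\epsilon$ is defined with $\tilde V$ in place of $V$.

**Theorem 3.** *Under the conditions of Theorem 2, uniformly in $N\ge2$ and $0\le\epsilon\le1$,*

$$\tilde R_\epsilon(N)\asymp\log N+\epsilon^{1/h}N.$$

**Proof.** By (3.3) and Proposition 1, $q_k\le Q(\lambda b^k)\le\lambda^2q_k$ for $1\le\lambda<b$. Hence $\tilde Q(n)\asymp n^h$.

Let $L_1$ be a constant to be chosen. Suppose that $n\in[b^m,b^{m+1})$ is $\epsilon$-efficient, with $m\ge L_1$. Write $n=A+z$, where $z$ is the remainder of $n$ modulo $b^{m-L_1}$. Then

$$\tilde Q(z)=\tilde Q(n)-\tilde Q(A)\le\tilde V(n)\Big(n^2-\frac{A^2}{1+\epsilon}\Big)\le\tilde V(n)(2nz+\epsilon n^2).$$

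So $y=z/n$ satisfies $y^h\le c_1(y+\epsilon)$, with $c_1$ independent of $L_1$. Since $y<b^{-L_1}$ and $h<1$, we can fix $L_1$ so that $c_1y\le y^h/2$. Then $z\lesssim\epsilon^{1/h}b^m$. There are at most $b^{L_1+1}$ values of $A$, and summing over $m$ gives the upper bound.

For the lower bound, take $N$ large and let $n^*$ minimize $\tilde V$ on $[1,N/2]$. It is efficient, and $n^*\gtrsim N$ because $\tilde V(n)\asymp n^{-\gamma}$. As this holds for every large $N$, we get $\tilde R_\epsilon(N)\gtrsim\log N$.

Let $b^m\le n^*<b^{m+1}$. The argument above with $\epsilon=0$ shows that $b^{m-L_1}$ divides $n^*$. For a small constant $c$ and $0\le z\le c\,\epsilon^{1/h}b^m$, we therefore have

$$\tilde Q(n^*)\le\tilde Q(n^*+z)=\tilde Q(n^*)+\tilde Q(z)\le(1+\epsilon)\tilde Q(n^*).$$

Every $k\le n^*+z$ has $\tilde V(k)\ge\tilde Q(n^*)/(n^*+z)^2$. So all these sizes $n^*+z$ are $\epsilon$-efficient. ∎

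**Theorem 4.** *Suppose that $0<q_m\lesssim\beta^{m-i}q_i$ for all $i\le m$ and some $\beta<1$. This holds, in particular, if $V(b^m)\asymp b^{-\gamma m}$ with $\gamma>2$. Then $R_\epsilon(N)\asymp\tilde R_\epsilon(N)\asymp\log N$, uniformly in $N\ge2$ and $0\le\epsilon\le1$.*

**Proof.** Let $n\in[b^m,b^{m+1})$ have order $i$ and be $\epsilon$-efficient under either scheme. Comparing it with $b^m$ and using (3.3) gives $q_i\le2b^2q_m$. So $m-i$ is bounded, which proves the upper bounds.

Proposition 1 gives the lower bound for $R_\epsilon$. For the other scheme, $\tilde V(k)\ge b^{-2}V(b^m)$ for all $k<b^{m+1}$, while $V(b^{m+L+2})\le b^{-2}V(b^m)/2$ by (2.2). Hence every interval $[b^{m+1},b^{m+L+2}]$ contains an efficient size. ∎

### 4.4. Discontinuous and smooth integrands

Theorems 2–4 need two-sided rates. The upper bounds in the next lemma are essentially those of He and Wang (2015) and Owen (1997b, 1998). We prove both sides.

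**Lemma 6.** (a) *Let $s\ge2$ and $f=1_\Omega$, where $\Omega\subseteq[0,1)^s$ is convex. Suppose that $\partial\Omega$ is a $C^1$ hypersurface bounding the interior of $\Omega$ near a point $\boldsymbol y\in(0,1)^s$, and that its outward normal $\boldsymbol w$ at $\boldsymbol y$ has no zero component. Then $V(b^m)\asymp b^{-m(1+1/s)}$.*

(b) *Let $f$ be nonconstant, with mixed derivatives $\partial^uf$ continuous on $[0,1]^s$ for all $u\subseteq\{1,\dots,s\}$. Then $V(b^m)\asymp(m+1)^{d-1}b^{-3m}$, where $d=\max\{|u|:\alpha_u\ne0\}$.*

**Proof.** Since $V(b^m)$ is nonincreasing, it suffices to treat large $m$.

(a) Let $k=\lfloor(m-t)/s\rfloor$, and let $f_k$ be the average of $f$ over the elementary cubes of side $b^{-k}$. Lemma 2(i) and (ii) give $g_m\le K\int(f-f_k)^2$. This is $O(b^{-k})$, since the boundary of a convex set meets $O(b^{k(s-1)})$ of the cubes.

For the lower bound, write $\partial\Omega$ near $\boldsymbol y$ as a graph over the first $s-1$ coordinates. Its slope in the first coordinate is bounded away from zero. For any large $k$, take a column of cubes of side $b^{-k}$ near $\boldsymbol y$ and rescale the cubes to unit size. Over the central half of the column, the height of the graph covers an interval whose length is bounded below. So there is a constant $\tau>0$ such that, in some cube of each such column, the surface meets $[\tau,1-\tau]^s$.

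Let $\mathcal K$ consist of the indicators, on the unit cube, of the half-spaces with outward normal $\boldsymbol w$ whose boundaries meet $[\tau,1-\tau]^s$. For each of them there is an open set of boxes with exactly one vertex in the half-space. The alternating sum over the vertices of such a box is nonzero. So no member of $\mathcal K$ is a sum of functions of fewer than $s$ variables. With $S=\{1,\dots,s\}$, each member therefore has $\sum_{\boldsymbol\kappa}\sigma^2_{S,\boldsymbol\kappa}>0$.

The family $\mathcal K$ is compact in $\mathcal L^2$. Hence there is a $k_0$ such that $\sum_{\boldsymbol\kappa\le k_0\boldsymbol 1}\sigma^2_{S,\boldsymbol\kappa}$ is bounded away from zero on a neighbourhood of $\mathcal K$. Use only the columns within a small fixed distance of $\boldsymbol y$. Since the surface is $C^1$, the rescaled restrictions of $f$ to the selected cubes then lie in that neighbourhood.

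There are $\asymp b^{k(s-1)}$ selected cubes, each of volume $b^{-ks}$. So for every large $k$, some $\boldsymbol\kappa$ with $k\boldsymbol 1\le\boldsymbol\kappa\le(k+k_0)\boldsymbol 1$ has $\sigma^2_{S,\boldsymbol\kappa}\gtrsim b^{-k}$. Apply this with $k=\lceil m/s\rceil+l(k_0+1)$, $0\le l\le t$. Lemma 2(iii) gives $g_m\gtrsim b^{-m/s}$.

(b) Normalize the functions $\psi_r$ of Section 2.1 in $\mathcal L^2$, and let $\Psi_r(x)=\int_0^x\psi_r$. Integration by parts shows that the coefficient of $f$ on $\prod\psi_r$ is $\pm\int\partial^u\alpha_u\prod\Psi_r$, which is $O(b^{-3|\boldsymbol\kappa|/2})$. An orthonormal basis has $O(b^{|\boldsymbol\kappa|})$ such products, so $\sigma^2_{u,\boldsymbol\kappa}\lesssim b^{-2|\boldsymbol\kappa|}$. Lemma 2(i) and (ii) then give $g_m\lesssim m^{d-1}b^{-2m}$.

Fix $u$ with $|u|=d$ and $\alpha_u\ne0$. By the same formula $\partial^u\alpha_u$ is not identically zero, so it is bounded away from zero on some box. Choosing $\psi_r$ with $\Psi_r\ge0$ shows that $\sigma^2_{u,\boldsymbol\kappa}\gtrsim b^{-2|\boldsymbol\kappa|}$ once all $k_r$ exceed a constant. There are $\asymp m^{d-1}$ such vectors with $|\boldsymbol\kappa|=m$. Apply Lemma 2(iii) to the disjoint chains $\boldsymbol\kappa+l\boldsymbol 1$, $0\le l\le t$. This gives $g_m\gtrsim m^{d-1}b^{-2m}$. ∎

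**Corollary 2.** *Uniformly in $N\ge2$ and $0\le\epsilon\le1$, the integrands of Lemma 6(a) have*

$$R_\epsilon(N)\asymp N^{1-1/s}+\epsilon^{1/(s-1)}N,\qquad \tilde R_\epsilon(N)\asymp\log N+\epsilon^{s/(s-1)}N.$$

*For the integrands of Lemma 6(b), both counts have exact order $\log N$.*

Part (a) includes balls inside the cube, the simplex $\sum x^r<1$, and the half-space $\sum x^r>s/2$ used by Gerber (2015).

## 5. Two Illustrative Examples

### 5.1. The multilinear integrand

Take $t=0$ and $f(\boldsymbol x)=12^{s/2}\prod_{r=1}^s(x^r-1/2)$, the example of Owen (1997b) and Yue (1999). We show that *a sufficiently large $n$ is efficient if and only if $n=\lambda b^m$ with $1\le\lambda<b$, or else $b=2$ and $n=3\cdot2^m$.*

Here $\sigma^2_{u,\boldsymbol\kappa}=1_{|u|=s}(1-b^{-2})^sb^{-2|\boldsymbol\kappa|}$. The gains depend only on $m-|\boldsymbol\kappa|$ and vanish when this is at least $s$. So $g_m=b^{-2m}P(m)$ for $m\ge s$, where $P$ is a polynomial with positive leading coefficient. In particular $q_{m+1}/q_m\to1/b$, and every large level $m$ is low and has $\delta_m>0$.

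Let $n=A+z$ have order $i$, with $A=\lambda b^m$ and $0<z<b^m$. Put $\xi=zb^{-m}$. By (3.5), $\Theta_m(z)\ge q_i-b^{i-m}q_m$. Hence, as $m\to\infty$,

$$\frac{\Theta_m(z)}{q_m}\ge\begin{cases}b-b^{-1}-o(1),& i=m-1,\\ b^2-b^{-2}-o(1),& i\le m-2.\end{cases}$$

From (3.1), $Q(A)\le\lambda q_m$ and $Q(A+b^m)-Q(A)\ge-q_m$. So (3.4) gives $V(n)>V(A)$ as soon as $\Theta_m(z)/q_m>3\xi+\xi^2$.

For $b\ge3$ this inequality clearly holds when $i\le m-2$. When $i=m-1$ we have $\xi\le1-b^{-1}$, and it holds because $(1-b^{-1})(4-b^{-1})<b-b^{-1}$.

For $b=2$ we have $Q(2^{m+1})-Q(2^m)=-(1/2+o(1))q_m$. The threshold is then at most $7/2+o(1)<15/4$, which excludes $i\le m-2$. For the one remaining size, (3.1) gives

$$\frac{V(3\cdot2^{m-1})}{V(2^m)}=\frac{8P(m-1)+P(m+1)}{9P(m)}\le1$$

for large $m$. So that size is efficient, and Proposition 1 completes the proof.

### 5.2. A step function at the critical rate

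Take $s=1$, $b=2$, $t=0$ and $f=1_{[0,1/3)}$. We show that *the efficient sizes are exactly $2^m-2^i$ with $0\le i<m$*, namely

$$1,\ 2,\ 3,\ 4,\ 6,\ 7,\ 8,\ 12,\ 14,\ 15,\ 16,\ 24,\ 28,\ 30,\ 31,\ \dots$$

Only the cell containing $1/3$ contributes to the variance of a net, so $q_m=2/9$. Rescale $f$ so that $q_m=1$. By (3.4) with $A=0$, we have $\Theta_j(z)=Q(z)-z2^{-j}$. The symmetry $\Theta_j(z)=\Theta_j(2^j-z)$ and (3.3) then give

$$\Theta_j(z)\ge z2^{-j}\quad(0<z<2^j),\qquad Q(2^m-2^i)=2(1-y),\quad y=2^{i-m}.$$

Thus $V(2^m-2^i)=2\cdot4^{-m}/(1-y)$, which decreases along the list.

Any other size has the form $n=A+z$, with $A=2^m-2^{i+1}$, $0<z<2^i$ and $i\le m-2$. With $\xi=z2^{-i}$ and $y\le1/4$, formula (3.4) gives

$$Q(n)-n^2V(A)=\Theta_i(z)-2\xi y-\frac{2\xi^2y^2}{1-2y}\ge\xi-\frac\xi2-\frac{\xi^2}4>0.$$

So $n$ is not efficient. In this example $\Phi(N)=1$ and $R_0(2^m-1)=m(m+1)/2$, and the factor $(\log N)^2$ in Theorem 1 is attained.

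## 6. Discussion

Under Assumption 1, the loss of accuracy noticed by Yue (1999) is the typical situation. Unless the integrand is integrated exactly, almost every sample size is beaten by a smaller one. For exact rates $n^{-\gamma}$ with $1<\gamma<2$, the proportion of efficient sizes has order $N^{1-\gamma}$. This is also the order of the ratio of the scrambled net variance to the Monte Carlo variance.

In that range the two scrambling schemes have the same order of variance, but their numbers of efficient sizes are $N^{2-\gamma}$ and $\log N$. The difference is due entirely to the covariances $C_k$ between the nets.

For the discontinuous integrands of Corollary 2, the proportion of $\epsilon$-efficient sizes under simultaneous scrambling has order $\epsilon^{1/(s-1)}$ for large $N$. This tends to zero slowly with $\epsilon$, which is consistent with Gerber's (2015) finding that the choice of $n$ matters little for such integrands. The constants depend on $f$ and $s$, and we have not tried to optimize them.

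Two cases remain open. At the critical rate $V(b^m)\asymp b^{-2m}$, our general results place $R_0(N)$ only between the orders $\log N$ and $(\log N)^2$. For $t>0$ we have treated only digital sequences in base 2, since otherwise the covariance in Lemma 1 can depend on the pair of blocks.
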